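# Continuous Strategy Q-Learning Can Cycle in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galstyan extended the replicator description of Boltzmann Q-learning to continuous strategy spaces, studied its long-run behavior through steady states, and asked which payoff structures make the steady state unique. We examine how far concavity can carry this approach when each agent chooses an action from an interval. In every twice continuously differentiable game that is monotone in Rosen's sense, the steady state is unique and locally exponentially stable at every positive temperature. In socially concave games with bounded payoffs, which include the political advertisement game with any number of parties, it attracts all trajectories exponentially fast. Our main result is that global convergence does not extend to monotone games. We construct a strongly monotone two-player game on the unit square with polynomial payoffs. At every sufficiently low temperature, an open set of its trajectories moves forever among four nearly pure profiles, far from the unique Nash equilibrium. In a variant of the game, low-temperature learning fails to converge even from uniform initial strategies.

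## I. Introduction

When several agents learn at once, each changes the rewards of the others, and their strategies need not settle. For Q-learning with Boltzmann exploration, the process is described by replicator equations with an entropic term [1, 2]. Galstyan [3] derived these equations for actions in an interval and examined their steady states in four kinds of two-player games. Simulations agreed with the predicted profiles. The questions left open included existence and uniqueness for general payoff structures, and games with more players.

Two of those examples, the quadratic game and the political advertisement game, satisfy Rosen's monotonicity condition [4]. In its strict form this is the standard condition for a continuous game to have a unique Nash equilibrium. It also gives a unique correlated equilibrium [5] and convergence of gradient-based learning with suitable step sizes [6]. Monotone games are therefore a natural class in which to seek a general version of the results of [3].

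We first show that much of this program succeeds. In a smooth monotone game with any number of agents, there is exactly one steady state at each positive temperature, and it is locally stable (Theorem 1). If the game is strongly monotone, this state concentrates on the Nash equilibrium as the temperature falls. Under the more restrictive condition of social concavity, every trajectory converges (Theorem 2). This covers the advertisement game with any number of parties.

Our main result, Theorem 3, shows where the program stops. There is a strongly monotone game with two agents, scalar actions and polynomial payoffs in which Q-learning cycles at all sufficiently low temperatures. The cycling occurs on an open set of initial conditions and survives small changes of the payoffs. In a variant of the game it occurs when both Q-functions start at zero. Thus finding all steady states and testing their stability can give a wrong prediction, even when there is just one steady state, it is stable, and it approximates the only Nash equilibrium.

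Section II reviews earlier work. Section III sets out the model and treats the steady state. Section IV contains the convergence theorem and the counterexample, and Section V discusses what remains open. The linear stability calculation is in the Appendix.

## II. Background and Related Work

The steady states of Boltzmann Q-learning are the logit equilibria of McKelvey and Palfrey [7]. For continuous actions, Perkins and Leslie [8] and Lahkar and Riedel [9] proved convergence results for the closely related logit dynamics in zero-sum, potential and negative semidefinite games. For finite games, Q-learning converges in weighted zero-sum networks [10]. Some of these games are also called monotone, but there the inequality is imposed on *mixed strategies*. Rosen's condition is imposed on the *actions*.

Social concavity goes back to Goodman [11]. Even-Dar, Mansour and Nadav [12] showed that in such games the average actions of no-regret learners approach equilibrium. Theorem 2 adapts their argument to a fixed positive temperature by averaging quantile functions, and obtains convergence of the current strategies. The convexity of entropy under this averaging is due to McCann [13]. The uniqueness argument in Theorem 1 is of the same kind as those used for Wasserstein flows in monotone games [14].

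Shapley [15] gave the classical example of cycling under fictitious play. Like his, our construction makes each stage last much longer than the preceding one. The new difficulty is to do this with a monotone gradient field in the plane. We pass from exact to approximate best responses by a standard compactness argument [16, 17].

Best-response dynamics in the action space converge in concave-convex zero-sum games [18], and recent work treats contests and auctions [19]. With two scalar actions and smooth best responses, such dynamics form a planar system of negative divergence, which has no cycles. A Q-learner responds to the whole distribution of past play, and our example uses this additional memory. We know of no earlier example of cycling under Q-learning or fictitious play in a smooth, strongly monotone game on the square.

## III. Model

There are $N$ agents. Agent $i$ chooses $x_i\in[0,1]$ and has a bounded measurable payoff $f_i(x_1,\dots,x_N)$. For a profile of densities $p=(p_1,\dots,p_N)$, write

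$$R_i[p](x_i)=\int f_i(x_i,x_{-i})\prod_{j\ne i}p_j(x_j)\,dx_j .$$

With time measured in units of the inverse learning rate, the model of [3] is

$$\partial_tQ_i=R_i[p]-Q_i,\qquad p_i(x_i,t)=\frac{e^{\beta Q_i(x_i,t)}}{\int e^{\beta Q_i(x,t)}dx}. \tag{1}$$

Here $T=1/\beta>0$ is the temperature. Eliminating $Q_i$ gives the continuous strategy replicator equations. The right side of (1) is smooth and globally Lipschitz in the supremum norm, so bounded measurable initial data give a unique solution, which remains bounded.

Let $G=(\partial_1f_1,\dots,\partial_Nf_N)$. The game is **monotone** if

$$(G(z)-G(z'))\cdot(z-z')\le-\kappa|z-z'|^2\quad\text{for all } z,z' \tag{2}$$

with $\kappa=0$, and **strongly monotone** if this holds with some $\kappa>0$. A strongly monotone game has exactly one Nash equilibrium, which is pure [4]. An affine change of any agent's action preserves both properties and the dynamics (1). We may therefore use other action intervals when convenient.

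### A. Steady State Solution

A steady state is a profile $P$ with $P_i\propto e^{\beta R_i[P]}$ for all $i$.

**Theorem 1.** *Suppose that the game is monotone and $f_i\in C^2([0,1]^N)$. For every $\beta>0$ there is exactly one steady state $P$, and it is locally exponentially stable under (1). If (2) holds with $\kappa>0$ and $z^*$ is the Nash equilibrium, then*

$$\mathbb E_P|z-z^*|^2\le \frac{N}{\kappa\beta}.$$

*Proof.* The map $Q\mapsto R[p(Q)]$ is continuous and has bounded, equicontinuous range. Schauder's theorem gives a steady state.

Let $X_i:[0,1]\to[0,1]$ be the quantile function of $P_i$, and put $X(u)=(X_1(u_1),\dots,X_N(u_N))$. Since $1/X_i'=P_i(X_i)$, we have

$$\left(\frac1{X_i'}\right)'(u_i)=(\ln P_i)'(X_i(u_i))=\beta\int G_i(X(u))\,du_{-i}.$$

Let $Y$ correspond to a second steady state. The functions $X_i-Y_i$ vanish at both endpoints, so integration by parts gives

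$$\beta\int (G(X)-G(Y))\cdot(X-Y)\,du=\sum_i\int_0^1\frac{(X_i'-Y_i')^2}{X_i'Y_i'}\,du_i .$$

The left side is nonpositive. Hence $X=Y$.

For the last claim, the equilibrium condition $G(z^*)\cdot(z-z^*)\le0$ and (2) give $G(z)\cdot(z-z^*)\le-\kappa|z-z^*|^2$. On the other hand,

$$\beta\,\mathbb E_P[G_i(z)(z_i-z_i^*)]=\int_0^1P_i'(x)(x-z_i^*)\,dx\ge-1 .$$

Summing over $i$ proves the bound. Local stability is proved in the Appendix. ∎

In particular, the quadratic game of [3] has a unique, locally stable steady state for all values of its parameters.

## IV. Examples

We now ask whether learning reaches the steady state. We begin with a class of games in which it always does.

### A. The Political Advertisement Game with N Parties

Call a game **socially concave** if, on the open cube, $\sum_if_i$ is concave and each $f_i$ is convex in $x_{-i}$. This is the condition of [11, 12] with equal weights. For smooth payoffs it implies monotonicity. The $N$-party advertisement game

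$$f_i=\frac{x_i}{x_1+\dots+x_N}-x_i$$

is socially concave. Its discontinuity at the origin causes no difficulty.

**Theorem 2.** *A socially concave game with bounded payoffs has a unique steady state $P$ for every $\beta>0$. Every solution of (1) satisfies*

$$\sum_i\|p_i(t)-P_i\|_1^2\le8\beta\Delta e^{-t},\qquad \Delta=\sum_i\|Q_i(0)-R_i[p(0)]\|_\infty .$$

*Proof.* Define

$$\Lambda(Q_i)=T\ln\int e^{\beta Q_i},\qquad W(p)=\sum_i\int p_i\,(R_i[p]-T\ln p_i).$$

The Gibbs variational principle says that $\Lambda(Q_i)\ge\int q\,(Q_i-T\ln q)$ for every density $q$, with equality at the Boltzmann density. So $S(t)=\sum_i\Lambda(Q_i(t))$ satisfies $\dot S=W(p)-S$, and $|S(0)-W(p(0))|\le\Delta$.

Let $\pi_t$ be the probability measure $e^{s-t}ds+e^{-t}\delta_0$ on $[0,t]$. Solving the linear equations for $Q_i$ and $S$ gives

$$\sum_i\Big\|Q_i(t)-\int R_i[p(s)]\,d\pi_t\Big\|_\infty\le\Delta e^{-t},\qquad \Big|S(t)-\int W(p(s))\,d\pi_t\Big|\le\Delta e^{-t}. \tag{3}$$

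Take a second solution $\tilde Q$ at a time $\tilde t$. Let $q$ be a random profile. With probability $1/2$ it is $p(s)$ with $s\sim\pi_t$, and otherwise it is $\tilde p(s)$ with $s\sim\pi_{\tilde t}$. Let $X_i$ be the quantile function of $q_i$. The densities are bounded above and below, so these functions are uniformly bi-Lipschitz. Thus $\mathbb EX_i$ is the quantile function of a density $\bar p_i$.

Since $-\int q_i\ln q_i=\int\ln X_i'$, social concavity and Jensen's inequality give

$$R_i[\bar p]\le\mathbb ER_i[q],\qquad W(\bar p)\ge\mathbb EW(q).$$

Put $\delta=(\Delta e^{-t}+\tilde\Delta e^{-\tilde t})/2$. By (3) and the variational principle,

$$\sum_i\Lambda\Big(\frac{Q_i+\tilde Q_i}2\Big)\ge\sum_i\Lambda(R_i[\bar p])-\delta\ge W(\bar p)-\delta\ge\frac{S+\tilde S}2-2\delta .$$

Equivalently, $-\sum_i\ln\int\sqrt{p_i\tilde p_i}\le2\beta\delta$. The inequality $\|p_i-\tilde p_i\|_1^2\le-8\ln\int\sqrt{p_i\tilde p_i}$ now yields

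$$\sum_i\|p_i(t)-\tilde p_i(\tilde t)\|_1^2\le8\beta\,(\Delta e^{-t}+\tilde\Delta e^{-\tilde t}). \tag{4}$$

Taking the two solutions equal shows that $p(t)$ has an $L^1$ limit $P$. By (1), $Q_i(t)\to R_i[P]$ uniformly, so $P$ is a steady state. A stationary solution has $\Delta=0$, so (4) also gives uniqueness and the stated rate. ∎

### B. The Pinwheel Game

Theorems 1 and 2 suggest that learning might converge in every monotone game. It does not. Let

$$z_0=(\tfrac34,1),\qquad z_1=(0,\tfrac34),\qquad z_2=(\tfrac14,0),\qquad z_3=(1,\tfrac14).$$

**Theorem 3.**

*(a) There are a strongly monotone two-agent game on $[0,1]^2$, with polynomial payoffs and Nash equilibrium $(\frac12,\frac12)$, a number $\beta_0$, and a nonempty set of initial Q-functions, open in the supremum norm, with the following property. For every $\beta\ge\beta_0$ and every solution of (1) starting in this set, there are times $t_1<t_2<\cdots$ with $8\le t_{k+1}-t_k\le18$ and*

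$$\Pr_{z\sim p(t_k)}\big(|z-z_{k\bmod4}|\le10^{-4}\big)\ge0.99 .$$

*The same cycling occurs for all measurable payoffs sufficiently close in the supremum norm.*

*(b) There is a strongly monotone two-agent game on $[0,1]^2$ with polynomial payoffs such that, for all sufficiently large $\beta$, the solution starting from $Q_1=Q_2=0$ satisfies*

$$\liminf_{t\to\infty}\int y\,p_2(y,t)\,dy\le0.02,\qquad\limsup_{t\to\infty}\int y\,p_2(y,t)\,dy\ge0.98 .$$

The proof occupies the rest of this section. We construct an explicit nonsmooth monotone game, show that its best responses cycle, and then show that the cycling tolerates small errors.

Let the actions $x,y$ lie in $I=[-2,2]$. For $1\le y\le2$, define

$$\gamma(x,y)=\begin{cases}y-2,&x<2y-3,\\-1-2y,&2y-3<x<1,\\y-8,&x>1.\end{cases} \tag{5}$$

For $|y|\le1$, define

$$\gamma(x,y)=\begin{cases}y+8,&x<-(3+y)/2,\\1-2y,&-(3+y)/2<x<-1,\\-3y,&|x|<1,\\-1-2y,&1<x<(3-y)/2,\\y-8,&x>(3-y)/2.\end{cases} \tag{6}$$

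The two formulas agree at $y=1$. Formula (6) satisfies $\gamma(-x,-y)=-\gamma(x,y)$, and we use this identity to define $\gamma$ for $y\le-1$. Fix $\nu=10^{-5}$ and set

$$f_1(x,y)=\int_0^x\gamma(\xi,y)\,d\xi-\nu xy,\qquad f_2(x,y)=f_1(y,-x). \tag{7}$$

Both payoffs are continuous and bounded in absolute value by $20$. Each is concave and $10$-Lipschitz in the agent's own action. The rotation $\rho(x,y)=(-y,x)$ is a symmetry that exchanges the agents, since $f_1\circ\rho=f_2$ and $f_2\circ\rho=f_1$.

**Lemma 1.** *The payoffs (7) are uniform limits of polynomial payoffs of strongly monotone games with Nash equilibrium $(0,0)$.*

*Proof.* The gradient field is $G=g+\nu(-y,x)$, where $g(x,y)=(\gamma(x,y),\gamma(y,-x))$. The second term contributes nothing to (2), and $g\circ\rho=\rho\circ g$.

The square is tiled like a pinwheel by $\Omega_0$ and the four rotations of $\Omega_1$ and $\Omega_2$ below.

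| Piece | Description | $g(x,y)$ |
|---|---|---|
| $\Omega_0$ | $[-1,1]^2$ | $(-3y,\ 3x)$ |
| $\Omega_1$ | triangle $(-1,1),(1,1),(1,2)$ | $(-1-2y,\ 2x-1)$ |
| $\Omega_2$ | quadrilateral $(-2,1),(-1,1),(1,2),(-2,2)$ | $(y-2,\ -8-x)$ |
| $\rho\Omega_1$ | triangle $(-1,-1),(-1,1),(-2,1)$ | $(1-2y,\ 2x-1)$ |

On each piece the Jacobian of $g$ is antisymmetric. Up to rotation there are three interfaces.

| Crossing | Interface | Forward normal | Jump of $g$ |
|---|---|---|---|
| $\Omega_0\to\Omega_1$ | $y=1,\ -1<x<1$ | $(0,1)$ | $-(1+x)(0,1)$ |
| $\Omega_1\to\Omega_2$ | $x=2y-3,\ 1<y<2$ | $(-1,2)$ | $-(3y-1)(-1,2)$ |
| $\rho\Omega_1\to\Omega_2$ | $y=1,\ -2<x<-1$ | $(0,1)$ | $-(7+3x)(0,1)$ |

Every jump is a negative multiple of the forward normal. Along a segment from $z$ to $z'$ in general position, $g\cdot(z'-z)$ is therefore constant within each piece and decreases at each crossing. This proves (2) with $\kappa=0$ for almost every pair of points.

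Dilate the game slightly, convolve both payoffs with the same smooth probability kernel of small support, and restrict to $I^2$. The result is smooth and monotone. Subtracting $\kappa x^2$ from the first payoff and $\kappa y^2$ from the second makes the symmetric part of the Jacobian uniformly negative definite. This property survives approximation by polynomials in $C^2$. Each step can be made arbitrarily small in the supremum norm.

Finally, average each payoff with its image under $z\mapsto-z$. This preserves strong monotonicity and closeness to (7), and makes $G(0)=0$. ∎

### C. Best Responses in the Pinwheel Game

The mechanism is as follows. Against $y=2$, the first agent is almost indifferent among all $x\le1$. An inherited preference for larger $x$ therefore holds play at $(1,2)$ for a long time. Meanwhile the second agent accumulates a preference for larger $y$. The first agent eventually moves to $x=-2$. Against this action the second agent rejects $y>1$ but is almost indifferent among all $y\le1$. Its accumulated preference then holds play at $(-2,1)=\rho(1,2)$, and the roles have been exchanged.

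To make this precise, define a **state** to be a triple $(\mu_1,\mu_2,\ell)$. The $\mu_i$ are nonnegative measures on $I$ of mass at most one, recording past play, and $\ell\in[-1,1]^2$ records an initial bias. Measures carry the weak topology. The **scores** of a state are the concave, $11$-Lipschitz functions

$$U_1(x)=\int f_1(x,y)\,\mu_2(dy)+\ell_1x,\qquad U_2(y)=\int f_2(x,y)\,\mu_1(dx)+\ell_2y .$$

An **$\varepsilon$-trajectory** is a solution for $t\ge0$ of

$$\dot\mu_i=\sigma_i-\mu_i,\qquad\dot\ell=-\ell, \tag{8}$$

where $\sigma_i(t)$ is a measurable family of probability measures with $\int U_i\,d\sigma_i\ge\max U_i-\varepsilon$ for almost every $t$.

The rotation acts on states by sending $(\mu_1,\mu_2,\ell)$ to $(\check\mu_2,\mu_1,\rho\ell)$, where $\check\mu_2$ is the reflection of $\mu_2$ about zero. It maps $\varepsilon$-trajectories to $\varepsilon$-trajectories.

Put $\eta=10^{-3}$, $K_1=[1-3\nu,1+\nu]$ and $K_2=[2-2\nu,2]$. Define the compact set of states

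$$\mathcal B=\{\mu_i(K_i)\ge1-\eta\ \text{ and }\ |\ell_i|\le\eta\ \text{ for } i=1,2\}.$$

For part (b) we also need the state $\xi_0$ with $\mu_1=\mu_2=0$ and $\ell=(0,1)$.

**Lemma 2.** *Every $0$-trajectory starting in $\mathcal B\cup\{\xi_0\}$ lies in the interior of $\rho\mathcal B$ at some time $t\in[9,17]$.*

*Proof.* Use the clock $\tau=e^t$. Then $d(\tau\mu_i)/d\tau=\sigma_i$, and $\tau\ell$ is constant. We follow five one-sided slopes. By concavity, their signs restrict the supports of the $\sigma_i$ at almost every time.

| Slope | Restriction on play |
|---|---|
| $A_1=\tau\,\partial^+U_1(-2+\nu)$ | $A_1<0\ \Rightarrow\ x\le-2+\nu$ |
| $A_2=\tau\,\partial^+U_1(1)$ | $A_2<0\ \Rightarrow\ x\le1$ |
| $B_1=\tau\,\partial^-U_2(1-2\nu)$ | $B_1>0\ \Rightarrow\ y\ge1-2\nu$ |
| $B_2=\tau\,\partial^+U_2(1)$ | $B_2<0\ \Rightarrow\ y\le1$ |
| $B_3=\tau\,\partial^+U_2(3/2)$ | $B_3<0\ \Rightarrow\ y\le3/2$ |

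Let $a_j(y)$ and $b_j(x)$ be the corresponding slopes of $f_1(\cdot,y)$ and $f_2(x,\cdot)$. They are bounded in absolute value by $10$, and

$$\frac{dA_j}{d\tau}=\int a_j\,d\sigma_2,\qquad\frac{dB_j}{d\tau}=\int b_j\,d\sigma_1 .$$

Equations (5)–(7) give three facts.

1. If $y\ge1-2\nu$, then $a_1\le-\nu$ and $a_2\le-2$. If also $y\le3/2$, then $a_1\le-1/2$. Indeed, $(a_1+\nu y,\ a_2+\nu y)$ equals $(y-2,\ y-8)$ for $y\ge1$, and $(1-2y,\ -1-2y)$ for $1-2\nu\le y<1$.

2. If $x\le1+\nu$, then $b_1-b_3\ge1$. On the successive intervals with endpoints $-2,\ -2+\nu,\ -1,\ 0,\ 1,\ 1+\nu$, each closed on the right, this difference equals $6,\ 3x+7,\ 4x+8,\ x+1,\ 3x-1$. For all other $x$ it is nonnegative by concavity. Moreover, on $K_1$ we have $b_3=\min(2x-1,2-x)+\nu x\ge1/2$.

3. If $x\le-2+\nu$, then $b_1=-x-2+\nu x\ge-3\nu$ and $b_2=-x-8+\nu x\le-6$.

*First stage.* We claim that there is a time $\tau_1\in[1,1101]$ with

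$$A_1(\tau_1)\le0,\qquad B_1(\tau_1)\ge\tau_1/2 . \tag{9}$$

For the initial state $\xi_0$, take $\tau_1=1$. For an initial state in $\mathcal B$, facts 1 and 2 give

$$A_1(1)\le11\eta,\qquad A_2(1)<0,\qquad B_3(1)>0,\qquad B_1(1)-B_3(1)\ge1-\eta .$$

Let $\tau_1$ be the first time at which $A_1\le0$ or $B_1\le0$. Before this time $y\ge1-2\nu$, so $A_1$ decreases at rate at least $\nu$. Hence $\tau_1\le1+11\eta/\nu=1101$. Also $A_2$ remains negative, so $x\le1$, and fact 2 gives

$$B_1-B_3\ge\tau-\eta\quad\text{on }[1,\tau_1].$$

Whenever $B_3<0$ in this interval, $A_1$ decreases at rate at least $1/2$. The total length of such times is therefore at most $22\eta$. Since $B_3$ starts positive and is $10$-Lipschitz, $B_3\ge-220\eta$ throughout. Thus

$$B_1(\tau_1)\ge\tau_1-221\eta\ge\tau_1/2>0 .$$

The stage must therefore end with $A_1\le0$, which proves (9).

*Second stage.* After $\tau_1$, and as long as $B_1>0$, fact 1 gives $A_1<0$. Hence $x\le-2+\nu$. By fact 3, $B_1$ then decreases at rate at most $3\nu$. It stays positive through $\tau_2=10^4\tau_1$, because $3\nu\tau_2<\tau_1/2$.

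Meanwhile $B_2(\tau_1)\le11\tau_1$, and $B_2$ decreases at rate at least $6$. So $B_2<0$ on $[3\tau_1,\tau_2]$. On this interval, play is confined to $[-2,-2+\nu]\times[1-2\nu,1]$. At $\tau_2$ we consequently have

$$\mu_1([-2,-2+\nu])\ge1-3\cdot10^{-4},\qquad\mu_2([1-2\nu,1])\ge1-3\cdot10^{-4},\qquad|\ell_i|\le10^{-4}.$$

These intervals lie in the interiors, relative to $I$, of $-K_2$ and $K_1$. The mass of an open set is lower semicontinuous, so the state is interior to $\rho\mathcal B$. Finally, $9\le\ln\tau_2\le17$. ∎

**Lemma 3.** *There is $\varepsilon_0\in(0,1)$ with the following property. Every $\varepsilon_0$-trajectory starting in $\mathcal B\cup\{\xi_0\}$ visits $\rho\mathcal B,\rho^2\mathcal B,\dots$ at successive intervals of length between $9$ and $17$. Within one time unit before the $k$-th visit, there is a time at which $\sigma_1\otimes\sigma_2$ gives mass at least $0.99$ to $\rho^k(K_1\times K_2)$.*

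*Proof.* Suppose that for each $n$ some $(1/n)$-trajectory starts in $\mathcal B\cup\{\xi_0\}$ and avoids $\rho\mathcal B$ throughout $[9,17]$. Pass to a subsequence along which the initial states converge and the measures $\sigma_i^n(t)(dx)\,dt$ converge weakly on bounded time intervals. Each limit has Lebesgue time marginal, so it has the form $\sigma_i(t)(dx)\,dt$.

By the integral form of (8), the states converge at every time to a solution of (8). The scores are uniformly Lipschitz in action and time, so they converge uniformly on bounded time intervals. The time integrals of the nonnegative quantities $\max U_i-\int U_i\,d\sigma_i$ therefore pass to the limit and vanish. The limit is a $0$-trajectory. By Lemma 2 it is interior to $\rho\mathcal B$ at some time in $[9,17]$, and then so are the approximating trajectories for large $n$. This is a contradiction.

The first assertion follows by iteration, using the symmetry $\rho$. At the $k$-th visit, each $\mu_i$ has mass at most $\eta$ outside the corresponding side of $\rho^k(K_1\times K_2)$. The preceding time unit has weight $1-e^{-1}$ in (8). At some time in that unit, the two outside probabilities therefore sum to at most $2\eta/(1-e^{-1})<0.01$. ∎

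### D. Learning at Low Temperature

Fix $\varepsilon=\varepsilon_0/5$. We need the following elementary property of Boltzmann selection. The point mass $\delta_2$ in its statement is used only in part (b).

**Lemma 4.** *There is $\theta_0$ such that the following holds for all $\theta\ge\theta_0$. Let $U$ be $11$-Lipschitz on $I$, and let $\sigma$ be the normalization of a measure $m$ satisfying*

$$e^{\theta(U-\varepsilon)}dx\le m\le e^{\theta(U+\varepsilon)}(dx+\delta_2).$$

*Then $\int U\,d\sigma\ge\max U-\varepsilon_0$.*

*Proof.* We may assume $\max U=0$. Then $U\ge-\varepsilon$ on an interval of length $\varepsilon/11$, so $m(I)\ge(\varepsilon/11)e^{-2\theta\varepsilon}$. Also $m\{U<-4\varepsilon\}\le5e^{-3\theta\varepsilon}$. Since $U\ge-44$,

$$\int U\,d\sigma\ge-4\varepsilon-44\cdot55\,e^{-\theta\varepsilon}/\varepsilon,$$

which is at least $-5\varepsilon$ for large $\theta$. ∎

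*Proof of Theorem 3(a).* Consider any measurable payoffs within $\varepsilon$ of (7), and any initial Q-functions with

$$\|Q_1(0)-f_1(\cdot,2)\|_\infty<\varepsilon,\qquad\|Q_2(0)-f_2(1,\cdot)\|_\infty<\varepsilon .$$

Solve (8) with $\sigma_i=p_i$, starting from the state $(\delta_1,\delta_2,0)\in\mathcal B$. Comparing the linear equations for $Q_i$ and $U_i$ gives $\|Q_i(t)-U_i(t)\|_\infty\le\varepsilon$ for all $t$. If $\beta\ge\theta_0$, Lemma 4 shows that we have an $\varepsilon_0$-trajectory, and Lemma 3 supplies the times $t_k$.

By Lemma 1, there is a strongly monotone polynomial game within $\varepsilon/2$ of (7), with its equilibrium at the origin. Rescaling $I$ to $[0,1]$ sends $\rho^k(1,2)$ to $z_{k\bmod4}$ and completes the proof. ∎

The same game defeats two related learning rules.

**Corollary.** *In the game of Theorem 3(a), the replicator dynamics without the entropic term fail to converge from some smooth positive initial densities. Discrete-time fictitious play also fails to converge if its initial history consists of sufficiently many repetitions of $z_0$.*

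*Proof.* Work on $I^2$, write $\tilde f_i$ for the polynomial payoffs, and start (8) from $(\delta_1,\delta_2,0)$.

For the replicator dynamics, $p_i(s)\propto p_i(0)\exp\int_0^sR_i[p]$. Take $p_1(0)\propto e^{\theta_0\tilde f_1(\cdot,2)}$ and $p_2(0)\propto e^{\theta_0\tilde f_2(1,\cdot)}$. With the clock $\tau=1+s/\theta_0$, Lemma 4 applies with $\theta=\theta_0\tau$.

For fictitious play with an initial history of length $n_0$, let $\sigma_i$ be the point mass at the action of round $n+1$ while $n\le n_0\tau<n+1$. At integer values of $n_0\tau$, the $\mu_i$ are the empirical distributions. This is a $(2\varepsilon+80/n_0)$-trajectory. Lemma 3 applies in both cases, for large $n_0$ in the second. ∎

### E. Uniform Initial Strategies

To prove part (b), we give the first agent a long interval of dominated actions. While it learns to avoid them, the second agent acquires the bias described by $\xi_0$.

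*Proof of Theorem 3(b).* Let $x\in[-2,2+M]$ and $y\in I$, where $M>1$ will be chosen below. Write $\hat x=\min(x,2)$ and $h=x-\hat x$, and set

$$F_1=f_1(\hat x,y)-(y+12)h,\qquad F_2=f_2(\hat x,y)+yh .$$

For $x>2$ the gradient field is $(-y-12,\ \partial_yf_2(2,y)+h)$, which is monotone. Across $x=2$ its second component does not jump, and its first component drops because $-y-12\le-10$. So the extended field is monotone for almost every pair of points. The smoothing in Lemma 1, without the final averaging, gives a strongly monotone polynomial game $\tilde F$ within $\zeta=\varepsilon/10$ of $F$.

Run (1) for $\tilde F$ from $Q=0$. Put $s_0=2/\varepsilon$, assume $\beta\ge\max(s_0,\theta_0)$, and introduce

$$s=\beta(e^t-1),\qquad\omega=\frac{\beta}{\beta+s},\qquad V_i=\beta e^tQ_i .$$

Then $V_i(s)=\int_0^sR_i[p]\,ds'$ and $p_i\propto e^{\omega V_i}$. Let $\bar h(s)$ be the mean of $h$ under $p_1$, and let $k_0=\int_0^{s_0}\bar h\,ds$.

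*The early bias is large.* For $1/M\le s\le1$ we have

$$-21-14sh\le\omega V_1\le21-5sh .$$

Hence $\int he^{\omega V_1}dx\ge e^{-35}/(2s^2)$ and $\int e^{\omega V_1}dx\le5e^{21}/s$. Thus $\bar h\ge c/s$ for an absolute constant $c>0$, and $k_0\ge c\ln M$. Choose $M$, independently of $\beta$, so that

$$k_0\ge\max(21s_0/\varepsilon,\ s_0+\theta_0).$$

*The later effect of the added actions is small.* The function $\tilde F_1(\cdot,y)$ is concave, and its chord over $[2,2+2\zeta]$ has slope at most $-9$. Beyond $2+2\zeta$, the slope of $\ln p_1$ is therefore at most $-9\omega s$. For $s\ge s_0$ we have $\omega s\ge s_0/2$, and comparison with an exponential distribution gives

$$\bar h(s)\le2\zeta+\frac2{9s_0}. \tag{10}$$

*The subsequent play is an $\varepsilon_0$-trajectory.* For $s\ge s_0$, solve (8) from $\xi_0$ with time variable $\ln\tau$, where $\tau=1+(s-s_0)/k_0$. Take $\sigma_1$ to be the law of $\hat x$ under $p_1$, and $\sigma_2=p_2$. The term $k_0y$ in $k_0\tau U_2$ is exactly the contribution of $yh$ to $V_2(s_0)$. By (10), on $I$ we have

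$$|V_i-k_0\tau U_i|\le21s_0+(s-s_0)\Big(5\zeta+\frac4{9s_0}\Big)\le\varepsilon k_0\tau .$$

For $x>2$, the same estimate gives $V_1(x)\le k_0\tau(U_1(2)+\varepsilon)-10sh$. Put

$$\theta=\omega k_0\tau=\frac{\beta(k_0-s_0+s)}{\beta+s}\ge\min(\beta,\ k_0-s_0)\ge\theta_0 .$$

Since $\omega s\ge1$, the integral of $e^{\omega V_1}$ over $x>2$ is at most $e^{\theta(U_1(2)+\varepsilon)}$. Lemma 4 therefore applies to both agents.

By Lemma 3, $p_2$ gives mass at least $0.99$ to each of $[2-2\nu,2]$ and $[-2,-2+2\nu]$ at arbitrarily late times. Rescaling the two action intervals to $[0,1]$ finishes the proof. ∎

## V. Conclusion

For smooth monotone games with interval actions, the steady state equations of [3] have one solution at each positive temperature, and that solution is locally stable. Under social concavity it describes the outcome of learning from every initial condition. Under strong monotonicity alone it need not, even for two agents with polynomial payoffs who start from uniform strategies. The example cannot be made smaller in the number of agents or the dimension of their actions. Some restriction on the temperature is also necessary, because $Q\mapsto R[p(Q)]$ is a contraction for small $\beta$.

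The nonsmooth game (7) is explicit, but Lemma 3 uses compactness. We therefore obtain no numerical bounds on $\beta_0$, the polynomial degree or the monotonicity constant. We also prove perpetual cycling without showing that trajectories approach a periodic orbit. It would be useful to find the smallest degree for which cycling is possible, and to determine which bounds on the conditioning of $G$ restore global convergence.

## Appendix

We prove the local stability asserted in Theorem 1. Write $R_i=R_i[P]$. The linearization of (1) at the steady state is $\mathcal L-\mathrm{Id}$, where

$$(\mathcal L\psi)_i(x_i)=\beta\sum_{j\ne i}\mathbb E_P\big[f_i\,(\psi_j(x_j)-\mathbb E_P\psi_j)\,\big|\,x_i\big].$$

The operator $\mathcal L$ is compact in the supremum norm, so its nonzero spectrum consists of eigenvalues that can accumulate only at zero. By the principle of linearized stability, it suffices to show that each nonzero eigenvalue $\lambda$ has $\operatorname{Re}\lambda<1$.

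Let $\psi$ be a corresponding complex eigenfunction, which is $C^2$. Define $v_i$ by

$$(P_iv_i)'=-\beta P_i(\psi_i-\mathbb E_P\psi_i),\qquad v_i(0)=0 .$$

Then $v_i(1)=0$ as well. Integrate by parts in $x_j$ in the eigenvalue equation, and differentiate in $x_i$. This gives

$$\lambda\psi_i'=\sum_{j\ne i}\mathbb E_P[\partial_jG_i\;v_j\mid x_i]. \tag{11}$$

Since $P_i'=\beta R_i'P_i$, the definition of $v_i$ also gives

$$\psi_i'=-T\,\frac{(P_iv_i')'}{P_i}-R_i''v_i .$$

Multiply (11) by $\overline{v_i}P_i$, integrate, and sum over $i$. We obtain $\lambda(Ta+d)=b$, where

$$a=\sum_i\mathbb E_P|v_i'|^2,\qquad d=-\sum_i\mathbb E_P\big[\partial_iG_i\,|v_i|^2\big],\qquad b=\sum_{i\ne j}\mathbb E_P\big[\overline{v_i}\,\partial_jG_i\,v_j\big].$$

The symmetric part of the Jacobian of $G$ is negative semidefinite, so $d\ge0$ and $\operatorname{Re}b\le d$. If $a=0$, then $v=0$, every $\psi_i$ is constant, and $\mathcal L\psi=0$, contrary to $\lambda\ne0$. Hence $a>0$, and

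$$\operatorname{Re}\lambda\le\frac d{Ta+d}<1 .\qquad∎$$

## References

[1] Y. Sato and J. P. Crutchfield, "Coupled replicator equations for the dynamics of learning in multiagent systems," *Phys. Rev. E* 67, 015206 (2003).

[2] K. Tuyls, K. Verbeeck and T. Lenaerts, "A selection-mutation model for Q-learning in multi-agent systems," AAMAS (2003).

[3] A. Galstyan, "Continuous strategy replicator dynamics for multi-agent learning," arXiv:0904.4717 (2009).

[4] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica* 33 (1965).

[5] T. Ui, "Correlated equilibrium and concave games," *Int. J. Game Theory* 37 (2008).

[6] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Math. Programming* 173 (2019).

[7] R. D. McKelvey and T. R. Palfrey, "Quantal response equilibria for normal form games," *Games Econ. Behav.* 10 (1995).

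[8] S. Perkins and D. S. Leslie, "Stochastic fictitious play with continuous action sets," *J. Econ. Theory* 152 (2014).

[9] R. Lahkar and F. Riedel, "The logit dynamic for games with continuous strategy sets," *Games Econ. Behav.* 91 (2015).

[10] S. Leonardos, G. Piliouras and K. Spendlove, "Exploration-exploitation in multi-agent competition: convergence with bounded rationality," NeurIPS (2021).

[11] J. C. Goodman, "Note on existence and uniqueness of equilibrium points for concave N-person games," *Econometrica* 48 (1980).

[12] E. Even-Dar, Y. Mansour and U. Nadav, "On the convergence of regret minimization dynamics in concave games," STOC (2009).

[13] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.* 128 (1997).

[14] L. Conger, F. Hoffmann, E. Mazumdar and L. J. Ratliff, "Monotone multispecies flows," preprint (2025).

[15] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton University Press (1964).

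[16] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.* 44 (2005).

[17] Y. Viossat and A. Zapechelnyuk, "No-regret dynamics and fictitious play," *J. Econ. Theory* 148 (2013).

[18] J. Hofbauer and S. Sorin, "Best response dynamics for continuous zero-sum games," *Discrete Contin. Dyn. Syst. B* 6 (2006).

[19] "Continuous best-response dynamics in concave games," arXiv:2612.39751 (2026).
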